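# The Floor of Autonomy-Aware Clustering: When More Representatives Stop Helping

Claude

*Autonomous unpublished manuscript*

## Abstract

In classical clustering, enough cluster representatives make the distortion arbitrarily small. We ask whether this survives local autonomy, in the model of Srivastava, Basiri and Salapaka, where an entity rejects its prescribed cluster with probability $\kappa$ and picks another by a softmax over distances. It does not. There is a positive floor, and we determine it to leading order in the dimension $d$. At low softmax temperature, for every density with finite variance and entropy, the floor is $\kappa s\,[\,d\,c(\lambda)+O(\log d)\,]$. Here $s$ is the variance of the softmax kernel, $\lambda$ is the cost of steering an override through the prescription, and

$$c(\lambda)=\max_{\mu>0}\ \mu\ln\Big(\frac1\mu+\frac{\lambda}{\lambda+\mu}\Big)\in\Big(\frac1e,\,1\Big).$$

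Random stacks of representatives attain this value, and every near-optimal design makes the destination of an override almost predictable. For Gaussian data with any covariance, we obtain a water-filling formula at all temperatures and locate its phase transition. The lower bounds hold for every number of representatives, placement and assignment policy.

## 1 Introduction

Clustering summarizes a population by a set of representatives, and its accuracy is usually limited by how many are available. Given a distribution $\rho$ of entities on $\mathbb R^d$ with finite second moment, the classical problem is

$$\inf_{y_1,\dots,y_K}\int\min_j|x-y_j|^2\,\rho(dx).\tag{P1}$$

Its value tends to zero as $K$ grows. A planner who places processing units for a sensor network can therefore meet any accuracy target by buying more units.

Srivastava et al. (2025) allow an entity at $x$ that is prescribed cluster $j$ to join cluster $k$ with probability $p(k|j,x)$. Their simulations use the autonomy model $p(j|j,x)=1-\kappa$ and

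$$p(k|j,x)=\kappa\,\frac{e^{-c_k/T}}{\sum_{l\ne j}e^{-c_l/T}}\quad(k\neq j),\qquad c_k=\zeta|y_j-y_k|^2+\gamma|x-y_k|^2 .\tag{1}$$

The overrides depend on the placement itself, since each new representative is also a new place to defect to. This raises our question: *how much of the cost of autonomy can be removed by an unlimited supply of representatives?*

The obvious design spreads the representatives finely and evenly and prescribes the nearest one. Compliant entities then cost nothing. Away from the boundary, an overriding entity is displaced by a Gaussian vector with variance $s=T/(2(\zeta+\gamma))$ per coordinate, so the cost is $\kappa sd$.

Our main contribution is to show that, at low temperature and in high dimension, the planner can reduce this cost by exactly the factor $c(\lambda)$. The design that does so has two kinds of representatives. Large *stacks* of coincident representatives absorb the overrides. Single *signposts* serve the compliant entities, and each is prescribed so as to steer overrides toward a chosen stack. The harder direction is the converse, which must cover arbitrary placements, stack sizes and policies. We derive it from one inequality for softmax selection, proved by splitting the Gaussian kernel in two. The same inequality gives the leading-order floor for Gaussian data at every temperature.

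## 2 Related Work

For fixed $K$ and autonomy that is independent of the representatives, Srivastava et al. (2025) prove convergence and phase-transition results for deterministic annealing (Rose, 1998). They study model (1) numerically. When the autonomy is also independent of the entity, the objective is that of vector quantization for a noisy channel. Annealing methods and critical temperatures for that problem appear in Miller & Rose (1994) and Burger et al. (1997). There the transition matrix is given, whereas in (1) the planner shapes it.

Softmax selection among exponentially many points also arises in dense associative memories. Lucibello & Mézard (2024) compute retrieval thresholds and basins for random patterns by comparing one planted term with the sum of all others. Our upper bounds use the same comparison, in the Gaussian case together with the Poisson functional representation (Li & El Gamal, 2018; Li & Anantharam, 2021). On the converse side, Cohn & de Courcy-Ireland (2018) show that random lattices asymptotically minimize pair energies for sufficiently wide Gaussian potentials. Their bound concerns Gaussian sums centered at points of the configuration. We need to control weighted sums centered at locations that the planner chooses.

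The trade-off between steering cost and final error resembles Witsenhausen's (1968) problem, where quantization also beats linear strategies, although the second decision there is freely optimized. The sensitivity of logit choice to duplicated alternatives, which the stacks exploit, goes back to Debreu (1960). Our intermediate variable in Lemma 1 is motivated by Schrödinger bridges (Léonard, 2014). To our knowledge, neither the floor of model (1) nor its value has been obtained before.

## 3 Problem Formulation and Solution Methodology

Fix $\kappa\in(0,1)$, $\zeta>0$ and $\gamma\ge0$, and let $T>0$. A *design* consists of $K\ge2$ representatives, which may coincide, and a policy that prescribes an index $J$ to the entity $X\sim\rho$. The *autonomy floor* is

$$D_\infty=\inf_{K}\ \inf_{\{y_k\},\,J}\ D,\qquad D=\mathbb E\sum_kp(k|J,X)\,|X-y_k|^2.\tag{P2}$$

Define

$$\theta=\frac{\zeta}{\zeta+\gamma},\qquad s=\frac{T}{2(\zeta+\gamma)},\qquad\lambda=\frac{1-\kappa}{\kappa\theta^2},\qquad W=\theta y_J+(1-\theta)X .$$

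Let $Y=y_I$ be the representative that the entity joins if it overrides. Completing the square in (1) gives

$$\Pr(I=k\mid X,W,J)\ \propto\ e^{-|y_k-W|^2/2s}\,\mathbf 1\{k\ne J\},\tag{2}$$

$$D=\kappa\,\mathbb E\big[\lambda|W-X|^2+|Y-X|^2\big].\tag{3}$$

The prescription thus moves the center $W$ of the softmax, at price $\lambda$. Throughout, $C$ denotes an absolute constant.

**Theorem 1 (Autonomy Floor).**

*(i) For every $\rho$ with finite second moment and every $T$,*

$$D_\infty\le\kappa s\,\big[\,d\,c(\lambda)+C(1+\lambda)\ln 2d\,\big].$$

*(ii) If $\rho$ also has a density with finite differential entropy, then $D_\infty>0$ for every $T$, and*

$$\liminf_{T\to0}\frac{D_\infty}{\kappa s}\ \ge\ \max\Big\{d\,c(\lambda)-(1+\lambda)\ln4,\ \ \frac{d}{4^{1/d}e}\Big\}.$$

**Proof:** See Appendix B.

The function $c$ increases from $1/e$ to $1$ as $\lambda$ goes from $0$ to $\infty$. Hence the even spread is suboptimal in high dimension for every $\kappa$, and even very cheap steering saves at most a factor $e$.

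Let $\mu_*$ be a maximizer in the definition of $c(\lambda)$, and set

$$a_*=\frac{\lambda}{\lambda+\mu_*},\qquad b_*=1-a_*,\qquad q_*=\frac1{a_*+1/\mu_*}.$$

Algorithm 1 gives the design behind part (i).

> **Algorithm 1: Stacks and signposts**
>
> 1. Sample a Poisson process of intensity $(2\pi e\,q_*s)^{-d/2}/d$ in a large ball.
> 2. Place one representative (a signpost) at each point of a fine net.
> 3. Place $n$ representatives (a stack) at each Poisson point, with $n$ so large that signposts attract almost no overrides.
> 4. For an entity $x$ with nearest stack $z$, let $w$ be the point closest to $x$ within distance $a_*\sqrt{dq_*s}$ of $z$. Prescribe the signpost nearest to $x+(w-x)/\theta$.

The next result shows that such steering is necessary.

**Theorem 2 (Structure of Near-Optimal Designs).** *Let $\rho$ be as in Theorem 1(ii), and let $\mathcal E\ge0$. Suppose a family of designs satisfies $\limsup_{T\to0}D/(\kappa s)\le d\,c(\lambda)+\mathcal E$. Then*

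$$\limsup_{T\to0}\ \frac1s\,\mathbb E\big|\theta(y_J-X)-b_*(Y-X)\big|^2\le C_\lambda(1+\mathcal E),$$

*where $C_\lambda$ depends only on $\lambda$.*

**Proof:** See Appendix B.

**Remark.** When $\mathcal E=o(d)$, the destination $Y$ is a fixed linear function of $X$ and $y_J$, up to mean squared error $o(sd)$. Under the even spread, its conditional variance is $sd$. Together with (3), the theorem also forces $\mathbb E|y_J-X|^2$ to be of order $sd$, although the planner could place a representative arbitrarily close to each entity.

## 4 Gaussian Data at Every Temperature

At higher temperatures the shape of the data matters. For $P,\mu>0$ and $\alpha\geq0$, define

$$F(\alpha)=\frac{P(1-\alpha)^2}{1+\alpha/\mu+\alpha^2/\lambda}+\mu\ln\Big(\frac\alpha\mu+\frac{\lambda}{\lambda+\mu\alpha}\Big),\qquad\ell(P,\mu)=\min_{\alpha\ge0}F(\alpha).\tag{4}$$

**Theorem 3 (Water-Filling Formula).** *Let $\rho=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $P_1,\dots,P_d$ be the eigenvalues of $\Sigma/s$, and put $\mathcal V=\max_{\mu>0}\sum_i\ell(P_i,\mu)$. Then*

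$$-(1+\lambda)\ln4\ \le\ \frac{D_\infty}{\kappa s}-\mathcal V\ \le\ C(1+\lambda)\sqrt{d\,\ln\big(1+d+\textstyle\sum_iP_i\big)} .$$

**Proof:** See Appendix C.

The multiplier $\mu$ sets a water level. In the construction, the stacks spread only along the eigendirections with $P_i>(1-\mu^2/\lambda)/(2+1/\mu)$.

A single stack at the mean, together with signposts, always achieves cost arbitrarily close to $\kappa\operatorname{tr}\Sigma$. The next theorem says when this collapsed design is optimal to leading order.

**Theorem 4 (Phase Transition).** *Let $P_{\rm cr}$ be the unique root in $(0,\frac12)$ of $4\lambda(1-2P)^3=27P^2$, and let*

$$T_{\rm cr}=2(\zeta+\gamma)\,\|\Sigma\|_{\rm op}/P_{\rm cr}.$$

*Then $s\mathcal V=\operatorname{tr}\Sigma$ for $T\ge T_{\rm cr}$, and $s\mathcal V<\operatorname{tr}\Sigma$ for $T<T_{\rm cr}$. In particular, for $\Sigma=\sigma^2I_d$, the limit of $D_\infty/d$ as $d\to\infty$ exists, and it is below $\kappa\sigma^2$ exactly when $T<T_{\rm cr}$.*

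**Proof:** See Appendix C.

As in deterministic annealing, the top eigenvalue governs the transition. Here, however, $T$ describes the behavior of the entities, and the transition occurs in the globally optimal cost.

**Remark.** The floor also constrains finite datasets. For any distribution $\rho'$ with finite second moment, Appendix C.2 shows that

$$\sqrt{D_\infty(\rho')}\ \ge\ \sqrt{\kappa s\,\big(\mathcal V-(1+\lambda)\ln4\big)_+}-\sqrt{\kappa(1+\lambda)}\ \mathcal W_2\big(\rho',\mathcal N(0,\Sigma)\big),\tag{5}$$

where $\mathcal W_2$ is the Wasserstein distance. A sufficiently large Gaussian sample therefore obeys nearly the same lower bound, even with more representatives than entities.

## 5 Numerical Illustration

Table 1 evaluates the formulas for $\gamma=0$ at four override rates used by Srivastava et al. (2025). Even when only one entity in ten overrides, the optimal design improves on the even spread by about 35% at low temperature and in high dimension.

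*Table 1: Limiting constants, rounded to two decimals.*

| $\kappa$ | $\lambda$ | $c(\lambda)$ | $b_*$ | $P_{\rm cr}$ |
|---|---|---|---|---|
| 0.1 | 9 | 0.65 | 0.12 | 0.30 |
| 0.2 | 4 | 0.59 | 0.18 | 0.26 |
| 0.5 | 1 | 0.50 | 0.37 | 0.19 |
| 0.9 | 1/9 | 0.40 | 0.79 | 0.09 |

These are limits as $d\to\infty$ with $\lambda$ fixed. In a fixed dimension such as $d=2$, Theorem 1 shows that the floor is of order $T$ as $T\to0$, but does not identify the constant. Our designs use very many representatives, and we do not determine how many are needed.

## Reproducibility Statement

All proofs appear in the appendices. Table 1 requires only the definition of $c(\lambda)$ and the cubic in Theorem 4. No simulations are used.

## A An Inequality for Softmax Selection

Unless stated otherwise, the appendices rescale space so that $s=1$. We write $\phi_\tau$ for the centered Gaussian density with variance $\tau$, or with diagonal covariance $\tau$ when $\tau$ is a vector.

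### A.1 Splitting the kernel

Let $X$ have density $f$. Let $W\in\mathbb R^d$ and $J\in\{1,\dots,K\}$ be *arbitrary* random variables on the same space, and let $Y=y_I$ follow (2).

Take $\tau\in(0,\infty)^d$, a measurable map $u(x,y)\in\mathbb R^d$, and positive measurable functions $L(x,y)$ and $p_0(m)$. Define

$$H(m,y)=\frac1{p_0(m)}\int L(x,y)\,\phi_\tau\big(m-u(x,y)\big)\,dx,\qquad G(w,y)=\int\phi_\tau(m-w)H(m,y)\,dm .$$

Put $V=W-u(X,Y)$ and $M=W-V/2+Z$, where $Z\sim\phi_\tau$ is independent of everything else.

**Lemma 1.** *Suppose that $H$ and $G$ are finite, and that $G(w,y)e^{-w\cdot y}$ is a function of $w$ times a function of $y$. Then, for every positive probability density $p$,*

$$\mathbb E\ln\frac{f(X)G(W,Y)}{L(X,Y)}\ \ge\ \mathbb E\ln\frac{p(M)}{p_0(M)}-\sum_i\frac{\mathbb EV_i^2}{4\tau_i}-\ln2,$$

*provided the terms are integrable.*

**Proof.** By the product form of $G$, there are weights $\nu_k>0$ such that (2) selects $k\ne J$ with probability $\nu_kG(W,y_k)/G_J(W)$, where $G_j(w)=\sum_{k\ne j}\nu_kG(w,y_k)$. Define $H_j$ from $H$ in the same way, and set

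$$A_1=\frac{H_J(M)\,\phi_\tau(M-W)}{G_J(W)\,\phi_\tau(Z)},\qquad A_2=\frac{G_J(W)}{H_J(M)}\cdot\frac{L(X,Y)\,\phi_\tau(M-u(X,Y))}{f(X)\,G(W,Y)\,\phi_\tau(Z)}\cdot\frac{p(M)}{p_0(M)} .$$

Given $(X,W,J,I)$, the conditional density of $M$, evaluated at $M$, is $\phi_\tau(Z)$. Hence $\mathbb EA_1=1$, and

$$\mathbb E[A_2\mid X,W,J]=\sum_{k\ne J}\int\frac{\nu_kL(X,y_k)\,\phi_\tau(m-u(X,y_k))}{f(X)\,H_J(m)\,p_0(m)}\,p(m)\,dm .$$

Replace $H_J$ by $\min_{j\neq k}H_j$, extend the sum to all $k$, and integrate over $X$. This gives

$$\mathbb EA_2\le\int\sum_k\frac{\nu_kH(m,y_k)}{\min_{j\ne k}H_j(m)}\,p(m)\,dm .$$

For fixed $m$, let $k^*$ maximize $\nu_kH(m,y_k)$. The term $k=k^*$ is at most $1$. Every denominator is at least $H_{k^*}(m)$, so the remaining terms sum to at most $1$. Thus $\mathbb EA_2\le2$, and Jensen's inequality gives $\mathbb E\ln(A_1A_2)\le\ln2$.

Finally, $M-W=Z-V/2$ and $M-u(X,Y)=Z+V/2$, so

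$$A_1A_2=\frac{L(X,Y)}{f(X)G(W,Y)}\cdot\frac{p(M)}{p_0(M)}\cdot\exp\Big(-\sum_i\frac{V_i^2}{4\tau_i}\Big).\qquad\square$$

### A.2 A quadratic identity

For $\alpha,\mu>0$, set

$$a=\frac{\lambda}{\lambda+\mu\alpha},\quad b=\frac{\mu}{\lambda+\mu\alpha},\quad q=\frac1{a+\alpha/\mu},\quad\eta=\alpha q\Big(a+\frac1\mu\Big),\quad\Delta=1+\frac\alpha\mu+\frac{\alpha^2}\lambda.\tag{6}$$

Then $a+\alpha b=1$ and $F(\alpha)=P(1-\alpha)^2/\Delta-\mu\ln q$. For real $x,w,y$, completing the square first in $w$ and then in $y$ gives

$$\lambda(w-x)^2+(y-x)^2+\frac\mu\alpha(y-\alpha w)^2=\frac{(1-\alpha)^2}{\Delta}x^2+\frac{\mu}{\alpha q}(y-\eta x)^2+\frac\mu b(w-ax-by)^2.\tag{7}$$

Equivalently, with $\Gamma=\ln\big[\phi_\alpha(y-\alpha w)/\phi_{\alpha q}(y-\eta x)\big]$,

$$\lambda(w-x)^2+(y-x)^2=\frac{(1-\alpha)^2}{\Delta}x^2-\mu\ln q+2\mu\Gamma+\frac\mu b(w-ax-by)^2.\tag{8}$$

## B Proofs of Theorems 1 and 2

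### B.1 Lower bound and structure

Take $\alpha=1$ in (6), so that $\eta=1$ and $a+b=1$. Put $\tau=(1-a^2q)/2$. Since $aq<1$, we have $2\tau>b$.

Apply Lemma 1 with this $\tau$ in every coordinate, and with

$$u=ax+by,\qquad L=\prod_i\phi_q(y_i-x_i),\qquad p_0\equiv1.$$

Let $p$ be the density of $M$. The function $H(\cdot,y)$ is the Gaussian density with mean $y$ and variance $\tau+a^2q$ per coordinate. Therefore $G(w,y)=\prod_i\phi_1(y_i-w_i)$, which has the required form. Write $h$ for differential entropy. Summing (8) over coordinates and using the lemma yields

$$\frac D\kappa\ \ge\ d\mu\ln\frac1q-\mu\ln4-2\mu\big[h(M)-h(X)\big]+\mu\Big(\frac1b-\frac1{2\tau}\Big)\mathbb E|V|^2.\tag{9}$$

The last coefficient is positive. The entropy $h(M)$ is finite, because $M$ has a bounded density and finite variance. Since $M-X=\frac12(W-X)+\frac b2(Y-X)+Z$, we also have, for every $\mu$,

$$\mathbb E|M-X|^2\le\tfrac12\big[(1+1/\lambda)D/\kappa+d\big].\tag{10}$$

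*Fixed temperature.* For designs with $D\le\kappa$, (10) and the Gaussian maximum-entropy bound give an upper bound on $h(M)$ that is uniform in the design and in $\mu$. As $1/q>1/\mu$, a sufficiently small $\mu$ in (9) proves $D_\infty>0$.

*Low temperature.* Consider designs with $D/s$ bounded as $T\to0$. In the original units, (10) says that $M\to X$ in $L^2$. The difference $h(M)-h(X)$ does not depend on the units. Moreover,

$$h(M)=\tfrac12\mathbb E|M|^2+\tfrac d2\ln2\pi-\mathrm{KL}\big(M\,\|\,\mathcal N(0,I_d)\big),$$

and relative entropy is weakly lower semicontinuous. Hence $\limsup[h(M)-h(X)]\le0$.

Since $1/q\le(1+\lambda)/\mu$ and $c(\lambda)>0$, we have $\mu_*<1+\lambda$. The choices $\mu=\mu_*$ and $\mu=4^{-1/d}/e$ in (9) now give the two bounds in Theorem 1(ii). For $\mu=\mu_*$ we have $V=\theta(y_J-X)-b_*(Y-X)$, so retaining the last term of (9) proves Theorem 2. $\square$

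### B.2 Stacks and signposts

For a finitely supported positive measure $\nu\neq0$, let $\nu_w$ be the probability measure with $\nu_w(y)\propto\nu(y)e^{-|y-w|^2/2}$. Define

$$\Phi_\nu(x)=\inf_w\Big\{\lambda|w-x|^2+\sum_y\nu_w(y)|y-x|^2\Big\}.$$

**Lemma 2.** $D_\infty\le\kappa\,\mathbb E\Phi_\nu(X)$.

**Proof.** Let $z_1,z_2,\dots$ be dense in $\mathbb R^d$. Place one representative at each of $z_1,\dots,z_m$, and $\lceil n\nu(y)\rceil$ representatives at each atom $y$. Prescribe to $x$ the point $z_l$ that minimizes the expression in braces at $w=\theta z_l+(1-\theta)x$.

As $n\to\infty$, the override law tends to $\nu_w$. As $m\to\infty$, the minimum decreases to $\Phi_\nu(x)$, because $\theta>0$ and the expression is continuous in $w$. In each limit the cost is dominated by a multiple of $1+|x|^2$. $\square$

### B.3 Upper bound

We drop the stars from $\mu_*,a_*,b_*,q_*$. The first-order condition for $\mu$ is

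$$-\ln q=q/\mu+qab=1-a^2q.$$

Using $\mu a=\lambda b$, we obtain

$$a^2q=1+\ln q,\qquad c(\lambda)=-\mu\ln q=q(1+\lambda b^2),\qquad q<1.\tag{11}$$

Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $\iota=(2\pi eq)^{-d/2}/d$, and let $r_0=a\sqrt{dq}$. For a given $x$, let $z=z(x)$ be the nearest point of $\Pi$ and let $R=|x-z|$. Let $w$ be the point of the segment $[z,x]$ at distance $\min(R,r_0)$ from $z$. Define

$$\Psi(x)=\lambda(R-r_0)_+^2+R^2+\sum_{y\in\Pi\setminus\{z\}}e^{(r_0^2-|y-w|^2)/2}\,|y-x|^2 .$$

If $\nu$ is the counting measure of a finite subset of $\Pi$ containing $z$, then $\Phi_\nu(x)\le\Psi(x)$.

Given $z$, the other points form a Poisson process of intensity at most $\iota$. By (11), $\iota e^{r_0^2/2}(2\pi)^{d/2}=1/d$. The conditional mean of the sum is therefore at most $1+R^2/d$.

Next, $R=\sqrt{2eq}\,\big(d\,(d/2)!\,\mathsf E\big)^{1/d}$, where $\mathsf E$ is a standard exponential variable. Stirling's formula and $\mathbb E(\mathsf E^{1/d}-1)^2=O(d^{-2})$ give

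$$\|R-\sqrt{dq}\|_{L^2}\le C\ln(2d)/\sqrt d.$$

Since $\sqrt{dq}-r_0=b\sqrt{dq}$, (11) shows that for every $x$,

$$\mathbb E_\Pi\Psi(x)\le d\,c(\lambda)+C(1+\lambda)\ln2d .$$

Fix a realization of $\Pi$ for which $\int\Psi\,d\rho$ satisfies this bound. Let $\nu$ count its points in the ball of radius $N\ge2|z(0)|$ about the origin. Since $|z(x)|\le2|x|+|z(0)|$, the point $z(x)$ is omitted only if $|x|>N/4$. In that case $w=x$ gives $\Phi_\nu(x)\le25|x|^2$. Letting $N\to\infty$ in Lemma 2 proves Theorem 1(i). $\square$

## C Proofs of Theorems 3 and 4

### C.1 The scalar problem

**Lemma 3.** *The function $F$ has a unique minimizer $\alpha$ on $[0,\infty)$, which is continuous in $\mu$. It is zero exactly when*

$$P(2+1/\mu)+\mu^2/\lambda\le1.\tag{12}$$

**Proof.** Put $\psi=1/\mu+\alpha/\lambda$ and $N=2+1/\mu+(1/\mu+2/\lambda)\alpha$. Then $\Delta=1+\alpha\psi$, $q=\mu\psi/\Delta$, and

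$$F'=\frac N{\Delta^2}\,\Theta,\qquad\Theta=\mu\Xi-P(1-\alpha),\qquad\Xi=\frac{\Delta(\psi^2-1/\lambda)}{\psi N}.$$

We claim that $\Theta'>0$ at every zero of $\Theta$. If the zero is $\alpha=1$, then $\psi^2=1/\lambda$, so $\Xi'>0$ and the claim holds. At any other zero, $\Theta'=\mu\Xi S$, where

$$S=\frac{\psi^2-1/\lambda}{\psi\Delta}+\frac{2\psi}{\lambda\psi^2-1}-\frac{1/\mu+2/\lambda}{N}+\frac1{1-\alpha}.$$

If $\alpha>1$, then $\Xi<0$ and all four terms are negative. If $\alpha<1$, then $\Xi>0$ and the first term is positive. The second exceeds $2/(\lambda\psi)>2/(\lambda N)$, and the fourth is at least $1>1/(\mu N)$, so $S>0$. This proves the claim.

Thus $\Theta$ has at most one zero, and crosses it upward. Also $F(\alpha)\to\infty$ as $\alpha\to\infty$, locally uniformly in $\mu$. Uniqueness and continuity follow, and (12) is the condition $\Theta(0)\ge0$. $\square$

Evaluating $F$ at $0$ and $1$ gives

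$$\ell(P,\mu)\le\min\Big\{P,\ \mu\ln\frac{1+\lambda}\mu\Big\}.\tag{13}$$

When $\mu^2<\lambda$, the logarithm in (4) is positive for every $\alpha>0$, so $\ell>0$. Hence $0<\mathcal V\le\sum_iP_i$, and $\mathcal V$ is attained at some $\mu<1+\lambda$.

We work in an eigenbasis of $\Sigma$, and call a coordinate *active* if its minimizer $\alpha$ is positive. For an active coordinate, use (6) to define the scalar Gaussian triple

$$X\sim\mathcal N(0,P),\qquad Y^*\mid X\sim\mathcal N(\eta X,\alpha q),\qquad W^*=aX+bY^*.\tag{14}$$

Write $v=\mathbb E(Y^*)^2$, $\omega=\mathbb E(W^*)^2$, $\xi=Y^*-\alpha W^*$ and $r=\mathbb E\xi^2/\alpha$.

**Lemma 4.** *We have $v=\alpha^2\omega+\alpha$ and $r<a$. Moreover, $\tau:=\mathbb E[W^*Y^*]/\alpha-\omega$ satisfies $2\tau>b$.*

**Proof.** For $\tilde\alpha>0$, keep the triple fixed and set

$$\tilde F(\tilde\alpha)=\mathbb E\Big[\lambda(W^*-X)^2+(Y^*-X)^2+\frac\mu{\tilde\alpha}(Y^*-\tilde\alpha W^*)^2\Big]-\mu-\mu\ln\frac{\alpha q}{\tilde\alpha}.$$

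Apply (7) at $\tilde\alpha$, and use $\operatorname{Var}(Y^*|X)=\alpha q$ and $t-1\ge\ln t$. This gives $\tilde F\ge F$, with equality at $\alpha$. Hence $\tilde F'(\alpha)=0$, which is $v=\alpha^2\omega+\alpha$. Expanding $Y^*=\alpha W^*+\xi$ then gives

$$\mathbb E[W^*\xi]=(1-r)/2,\qquad\mathbb E[Y^*\xi]=\alpha(1+r)/2 .$$

From (6) and (14),

$$\xi=a(Y^*-\alpha X),\qquad W^*-X=\frac\mu\lambda\xi,\qquad Y^*-X=\frac{\mu}{\alpha q}(Y^*-\eta X)-\frac\mu\alpha\xi .$$

Therefore $\mathbb E[(W^*-X)\xi]=(1/a-1)r$ and $\mathbb E[(Y^*-X)\xi]=\mu(a-r)$. Eliminating $\mathbb E[X\xi]$ gives

$$\mu(a-r)=\frac{\alpha(1+r)}2-\frac{1-r}2+\Big(\frac1a-1\Big)r .$$

If $r\ge a$, the left side is nonpositive while the right side exceeds $(1-a)/2>0$. So $r<a$, and $2\tau=(1-r)/\alpha>(1-a)/\alpha=b$. $\square$

### C.2 Lower bound

Fix a maximizing $\mu$. We choose the ingredients of Lemma 1 coordinate by coordinate.

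*Active coordinates.* Let $L$ be the joint density of $(X,Y^*)$, let $u=ax+by$, and take $\tau$ from Lemma 4. Let $p_0=\phi_{\omega+\tau}$, the density of $W^*+Z$. Then $H(m,\cdot)$ is the conditional density of $Y^*$ given $W^*+Z=m$.

Since $\mathbb E[W^*Y^*]=\alpha(\omega+\tau)$, this density has mean $\alpha m$ and variance $v-\alpha^2(\omega+\tau)=\alpha-\alpha^2\tau$. Hence $G(w,y)=\phi_\alpha(y-\alpha w)$. With $f=\phi_P$, the function $\ln(fG/L)$ is the $\Gamma$ of (8).

*Inactive coordinates.* Take

$$b=\frac\mu\lambda,\quad u=x+by,\quad\tau=b+\frac P\mu,\quad L=\phi_P\big(x-P(1+1/\mu)y\big),\quad p_0=\phi_{P+\tau}.$$

Then $H=e^{my-(P+\tau)y^2/2}$ and $G=e^{wy-Py^2/2}$. The function $\Gamma=\ln(fG/L)$ satisfies

$$2\mu\Gamma=2\mu(w-x)y-2xy+P(2+1/\mu)y^2.$$

By (12), it follows that

$$\lambda(w-x)^2+(y-x)^2\ge x^2+2\mu\Gamma+\frac\mu b(w-u)^2 .$$

In both cases $G$ has the required form and $2\tau>b$. Take products over coordinates and apply Lemma 1 with $p=p_0$. This gives

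$$\mathbb E\big[\lambda|W-X|^2+|Y-X|^2\big]\ge\sum_i\ell(P_i,\mu)-\mu\ln4\ge\mathcal V-(1+\lambda)\ln4,\tag{15}$$

which is the lower bound of Theorem 3.

Inequality (15) holds for any square-integrable $W$ and any $J$. To obtain (5), couple $X\sim\mathcal N(0,\Sigma)$ optimally with $X'\sim\rho'$. Generate $(W,J,Y)$ by running the design on $X'$ with independent randomness. Then apply (15) and Minkowski's inequality. $\square$

### C.3 Upper bound

Put $t=4\ln(1+d+\sum_iP_i)>1$. If $t>d/400$, the bound follows from Theorem 1(i) and $\mathcal V>0$. Assume from now on that $t\le d/400$.

*Choice of multiplier.* Given $\mu$, form $(X,W^*,Y^*)$ with independent coordinates. Use (14) in active coordinates, and set $W_i^*=X_i$ and $Y_i^*=0$ in inactive ones. With sums over active coordinates, define

$$\imath(x,y)=\sum_i\ln\frac{\phi_{\alpha_iq_i}(y_i-\eta_ix_i)}{\phi_{v_i}(y_i)},\qquad\jmath(w,y)=\sum_i\ln\frac{\phi_{\alpha_i}(y_i-\alpha_iw_i)}{\phi_{v_i}(y_i)} .$$

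Write $\imath^*=\imath(X,Y^*)$ and $\jmath^*=\jmath(W^*,Y^*)$, and let

$$g(\mu)=\mathbb E[\jmath^*-\imath^*]=\tfrac12\sum_{i\text{ active}}(1+\ln q_i-r_i).$$

By (8),

$$D^*:=\mathbb E\big[\lambda|W^*-X|^2+|Y^*-X|^2\big]=\sum_i\ell(P_i,\mu)+2\mu g(\mu).\tag{16}$$

The function $g$ has three properties.

1. It is continuous. This follows from Lemma 3, since $q$ and $r=a^2\big(q+P(\eta-\alpha)^2/\alpha\big)$ both tend to $1$ as $\alpha\to0$.
2. At $\mu=e(1+\lambda)$ we have $g\ge d/2$, by (13), (16) and $D^*\ge0$.
3. As $\mu\to0$, $g\to-\infty$. Indeed, if $\alpha_i/\mu$ stayed bounded along a subsequence, (4) would stay bounded away from zero, contradicting (13). So every coordinate becomes active and $q_i\le\mu/\alpha_i\to0$.

We may therefore choose $\mu\le e(1+\lambda)$ with $g(\mu)=10\sqrt{dt}\le d/2$. Then

$$D^*\le\mathcal V+20e(1+\lambda)\sqrt{dt}.\tag{17}$$

*Choice of stacks.* Let $Q$ be the law of $Y^*$. Set $\ln n=\mathbb E\imath^*+5\sqrt{dt}$ and $B^2=5t\,\mathbb E|Y^*|^2$. Let $\{(z_l,t_l)\}$ be a Poisson process with intensity $Q\otimes\mathrm{Leb}_{(0,\infty)}$, independent of $X$.

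Let $\nu$ be supported on those $z_l$ with $t_l\le n$ and $|z_l|\le B$. If there are none, take $\nu=\delta_0$. Choose the weights so that $\nu_w(y)\propto e^{\jmath(w,y)}$. This is possible because, on the support of $Q$, $\jmath(w,y)-w\cdot y$ is a function of $w$ plus a function of $y$.

Given $X=x$, select the point minimizing $t_le^{-\imath(x,z_l)}$. By the mapping theorem, the pairs $(z_l,t_le^{-\imath(x,z_l)})$ form a Poisson process with intensity $\mathrm{Law}(Y^*|X=x)\otimes\mathrm{Leb}$. We can thus identify the selected location with $Y^*$. Its time is $e^{\imath^*}$ times an independent standard exponential variable. Conditionally on the selected point, the other points form a Poisson process of intensity at most $Q\otimes\mathrm{Leb}$.

Use $w=W^*$ in $\Phi_\nu(X)$. Call it a *failure* if the draw from $\nu_{W^*}$ is not $Y^*$. Since $\int e^{\jmath(w,y)}Q(dy)=1$, the competing terms have total conditional mean at most $n$. Hence

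$$\Pr(\text{failure}\mid X,Y^*)\le\mathbf 1\{|Y^*|>B\}+e^{\imath^*}/n+ne^{-\jmath^*}.\tag{18}$$

*Cost of failure.* For independent standard Gaussians $Z_i$ and weights $\beta_i\ge0$, Lemma 1 of Laurent & Massart (2000) bounds each one-sided deviation of $\sum\beta_i(Z_i^2-1)$ beyond $2\|\beta\|_2\sqrt t+2\|\beta\|_\infty t$ by $e^{-t}$. In particular, $\Pr(|Y^*|>B)\le e^{-t}$.

Each of $\imath^*$ and $\jmath^*$ is a constant plus half the difference of two such sums. Their weights lie in $[0,1]$, because $r_i<1$. So each is within $4\sqrt{dt}$ of its mean, except with probability $4e^{-t}$. By (18), failure has probability at most $11e^{-t}$.

On failure, the squared distance to the destination is at most $(|X|+B)^2$. By (17) and $\mathcal V\le\sum_iP_i$,

$$B^2\le10t\Big(\sum_iP_i+D^*\Big)\le C(1+\lambda)\,t\,e^{t/4}.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E\Phi_\nu(X)\le D^*+\sqrt{11e^{-t}\,\mathbb E(|X|+B)^4}\le D^*+C(1+\lambda).$$

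Some realization of $\nu$ achieves this bound. Lemma 2 and (17) complete the proof of Theorem 3. $\square$

### C.4 Critical temperature

By (13) and Lemma 3, $\mathcal V=\sum_iP_i$ exactly when some $\mu$ makes every coordinate inactive. Otherwise $\mathcal V<\sum_iP_i$. With $P=\max_iP_i$, condition (12) holds for some $\mu$ exactly when

$$1-2P\ \ge\ \min_{\mu>0}\Big(\frac P\mu+\frac{\mu^2}\lambda\Big)=3\Big(\frac{P^2}{4\lambda}\Big)^{1/3}.$$

This is $P\le P_{\rm cr}$, or equivalently $T\ge T_{\rm cr}$. For $\Sigma=\sigma^2I_d$, the ratio $\mathcal V/d$ does not depend on $d$, so Theorem 3 gives the last assertion of Theorem 4. $\square$
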